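# Identifying the Number of Latent Factors from the Whole Spectrum of a Mixing Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IPOD estimator of a precision matrix selects the number of latent factors by maximizing the ratio of adjacent sample eigenvalues over the whole spectrum. This step has been justified for independent observations, although the rest of the IPOD theory requires only strong mixing. We ask whether serial dependence can create a spurious gap. For jointly Gaussian time series whose dimension $p$ and length $T$ keep $p/T$ away from one, we prove that it cannot. No separability and no lower bound on the spectral density are assumed, so the noise eigenvalues may range over any fixed power of $T$. We determine all of them up to a common factor that is bounded in probability. For $p>T$ they follow the quantiles of an effective spectral density defined by a matrix fixed point equation. Consistency of the ratio estimator, with no cut-off or ridge parameter, follows for pervasive and weak factors. An example shows that Gaussian marginals and mixing alone do not suffice.

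**Key words:** Eigenvalue ratio, factor model, operator scaling, small singular values, strong mixing.

## 1 Introduction

Factor-based estimators of large covariance and precision matrices require the number of factors $K$. In their inverse principal orthogonal decomposition (IPOD), Tang, Fan and Kong [17] estimate $K$ by the position of the largest ratio of adjacent sample eigenvalues. Their rule searches all nonzero eigenvalues and has no tuning parameter. Under strong mixing they show that the $K$th ratio diverges. To exclude a larger ratio further down the spectrum, their Theorem 2.1 assumes independent observations, and its proof uses $T^2\log T=o(p)$. It is natural to ask whether independence is needed.

The difficulty is that the spectral density of a mixing process can vanish. This happens whenever a stationary series is differenced, a common consequence of preprocessing a large panel. The ratio of the largest noise eigenvalue to the smallest can then greatly exceed the gap produced by the factors. One must show that the noise eigenvalues descend gradually, even when different linear combinations of the series degenerate at different frequencies and to different orders.

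Existing ratio methods avoid this part of the spectrum. Ahn and Horenstein [1] assume separable noise and stop the search while the noise eigenvalues are still of one order. The autocovariance method of [11] also truncates the search, and [20] adds ridge terms. In random matrix theory, limiting spectral distributions for dependent data [13, 14] do not determine individual eigenvalues. The spectral inclusion bounds of [2] have additive errors, and the relative bounds of [3] concern independent observations.

This paper makes two contributions. First, for a mixing Gaussian factor model with $p\ge(1+\epsilon)T$, we find the order of every sample eigenvalue, including the smallest. To our knowledge, such a result has not been available without separability or nondegeneracy. The orders can differ by powers of $T$ from those of the expected Gram matrix. Second, we show that all sample eigenvalue ratios are determined, up to a bounded factor, by the lag-zero covariance and $p/T$. Independence in [17] can therefore be replaced by joint Gaussianity, and the restrictions on the growth of $p$ by $|p/T-1|\ge\epsilon$.

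Section 2 gives the setting and the results, and Section 3 gives two examples. The conditions are collected in Appendix A and the proofs in Appendix B.

## 2 The effective spectral density and main results

### 2.1 Model setting and method

Let $y_t\in\mathbb R^p$ be a centered stationary Gaussian process whose law may depend on $T$. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, all but the first $K$ of which are of constant order. The latent variable model $y_t=Bf_t+\varepsilon_t$ of [17] is the leading case. Factors and errors may be correlated across time.

Write $X=(y_1,\dots,y_T)$ and $m=\min(p,T)$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the leading eigenvalues of $T^{-1}XX'$. We study

$$
\widehat K=\operatorname*{argmax}_{1\le j<m}\ \hat\lambda_j/\hat\lambda_{j+1}. \tag{2.1}
$$

Unmarked integrals are over the circle with Lebesgue measure of total mass one, and $|E|$ is the measure of a set $E$. We use $|\cdot|$ also for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the Loewner order. For a function $w\ge0$ on the circle, its quantile function is

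$$
w^*(s)=\inf\{t:|\{w\le t\}|\ge s\},\qquad 0<s\le1.
$$

The spectral density matrix $W$ is defined by $\mathbb E\,y_sy_t'=\int e^{i(s-t)\omega}W(\omega)$. For $p>T$, consider the following equation for a real positive definite matrix $G$:

$$
G^{-1}=I_p+T\int\frac{W}{\psi},\qquad \psi(\omega)=\operatorname{tr}\{GW(\omega)\}. \tag{2.2}
$$

We call $\psi$ the *effective spectral density*. The matrix $G$ discounts directions that dominate a band of frequencies but are too few to span it.

The form of (2.2) is familiar. It is the equation of a regularized Tyler estimator [18, 19], and it corresponds to the self-consistent equations for independent columns [14] at spectral parameter zero. Related reweightings appear in [4]. Our task is to show that it governs individual eigenvalues of every size.

### 2.2 Main results

Constants depend only on those in Appendix A unless indicated otherwise, and $\asymp$ denotes comparability up to such constants. We first record that the quantiles of $\psi$ have no gaps.

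**Proposition 2.1.** *Assume Conditions 1–3 and $p>T$. Then (2.2) has a unique solution. For all large $T$,*

$$
\psi^*(1)\asymp p,\qquad \psi^*(\min\{2s,1\})\le C\psi^*(s)\quad(0<s\le1).
$$

The main theorem identifies these quantiles with the noise eigenvalues.

**Theorem 2.1.** *Under Conditions 1–3, if $p>T$, then*

$$
\max_{K<j\le T}\left|\log\frac{T\hat\lambda_j}{\psi^*\{(T-j+1)/T\}}\right|=O_p(1).
$$

Serial dependence can thus change the eigenvalues greatly. The next theorem shows that it changes their ratios only by a bounded factor. Put

$$
\rho_j=\frac{\lambda_j+p/T}{\lambda_{j+1}+p/T}.
$$

**Theorem 2.2.** *Under Conditions 1–3,*

$$
\max_{1\le j<m}\left|\log\frac{\hat\lambda_j}{\hat\lambda_{j+1}}-\log\rho_j\right|=O_p(1). \tag{2.3}
$$

*For $K\ge1$, let $\Delta=\rho_K/\max\{1,\rho_1,\dots,\rho_{K-1}\}$. Then $\mathbb P(\widehat K=K)\to1$ if $\Delta\to\infty$, and $\mathbb P(\widehat K=K)\to0$ if $\Delta\to0$.*

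For the pervasive factors of [17], $\lambda_1\asymp\lambda_K\asymp p$ and $\Delta\asymp m$. More generally, factors of comparable strength are counted consistently whenever $\lambda_K/(1+p/T)\to\infty$. Any bound in probability for IPOD with known $K$ then holds with $\widehat K$ in its place.

The results give no rate for the error probability and do not cover $p/T\to1$.

## 3 Examples

### 3.1 A partly differenced panel

Take $p\ge3T$ independent series. Let $r$ of them be standard white noises, where $1\le r\le T$, and let the others be $d$th differences of standard white noises, with $d\ge1$ fixed. Conditions 1–3 hold with $K=0$.

Equation (2.2) gives $G=\operatorname{diag}(g_0I_r,g_1I_{p-r})\preceq I_p$ and $\operatorname{tr}(I_p-G)=T$, so $1/2\le g_1\le1$. Define $\delta$ by $rg_0=p\delta^{2d}$. Then $\psi\asymp p(\delta^{2d}+\omega^{2d})$ on $[-\pi,\pi]$, and the equation for $g_0$ becomes $r\asymp p\delta^{2d}+T\delta$. By Theorem 2.1, the $k$th smallest eigenvalue of $X'X$ has order

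$$
p(k/T)^{2d}+\min\{r,\ p(r/T)^{2d}\}
$$

in probability, uniformly in $k$. By Lemma B.3, that of $\mathbb EX'X$ has order $p(k/T)^{2d}+r$.

For $p=3T$, $d=2$ and $r\asymp T^{1/2}$, the smallest eigenvalues of $X'X$ and $\mathbb EX'X$ have orders $T^{-1}$ and $T^{1/2}$. The sample noise spectrum spans a factor $T^2$, whereas a pervasive factor creates a gap of order $T$. All adjacent noise ratios are nevertheless bounded in probability.

### 3.2 Gaussian marginals do not suffice

Let $p>T$ and $1\le K=o(T)$, and fix any covariance $\Sigma\succ0$. Let $z_t$ be independent $N(0,\Sigma)$ vectors. According to independent fair coins, set

$$
y_t=z_t\qquad\text{or}\qquad y_t=\sqrt{1-\delta^2}\,y_{t-1}+\delta z_t.
$$

The stationary chain has marginal $N(0,\Sigma)$ and mixing coefficients $\alpha(n)\le2^{-n}$ for every $\delta\in(0,1)$. The same construction applies to the pair $(y_t,f_t)$.

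For fixed $T$, as $\delta\to0$, the matrix $X$ converges to one of rank $J\sim1+\mathrm{Bin}(T-1,1/2)$. On the event $K<J<T$, the $J$th ratio diverges while the $K$th has a finite limit. Hence $\mathbb P(\widehat K=K)\to0$ if $\delta=\delta_T$ decreases fast enough. Independence in Theorem 2.1 of [17] therefore cannot be dropped if only the marginals are Gaussian.

## Appendices

## A Technical conditions

Let $\alpha(n)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, where $A\in\sigma(y_t:t\le0)$ and $B\in\sigma(y_t:t\ge n)$. The positive constants $C_0,\gamma,M$ and $\epsilon<1$ do not depend on $T$.

**Condition 1.** The process $(y_t)_{t\in\mathbb Z}$ is centered, stationary and jointly Gaussian, and $\alpha(n)\le\exp(-C_0n^\gamma)$ for $n\ge1$.

**Condition 2.** We have $0\le K<p$, $K=o(T)$ and $M^{-1}\le\lambda_p\le\lambda_{K+1}\le M$.

**Condition 3.** We have $|p/T-1|\ge\epsilon$.

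The mixing rate is that of [17]. The lower bound on $\lambda_p$ follows from the bound on the idiosyncratic precision matrix in their class (2.7).

## B Proofs

We introduce a weight $\theta$ into (2.2). A weight that is large at the degenerate frequencies yields lower bounds on the eigenvalues, and a small weight yields upper bounds. The central step, Lemma B.5, shows that the two resulting densities are comparable. Throughout, $T$ is sufficiently large.

Put $a_n=2\pi\exp(-C_0n^\gamma)$. Let $\mathcal M$ be the convex cone of continuous functions $w\ge0$ such that

$$
\Big|\int f\bar g\,w\Big|\le\frac{a_n}2\int(|f|^2+|g|^2)w \tag{B.1}
$$

whenever $n\ge1$ and $f,g$ are trigonometric polynomials with frequencies $\le0$ and $\ge n$, respectively.

For a Gaussian process, linear functionals of the past and of the future at lag $n$ have correlation at most $2\pi\alpha(n)$ [8]. Hence $u^*Wu\in\mathcal M$ for all $u\in\mathbb C^p$, and $\operatorname{tr}(HW)\in\mathcal M$ for all Hermitian $H\succeq0$. Taking monomials in (B.1) gives

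$$
\Big|\int e^{in\omega}w\Big|\le a_n\int w,\qquad \sup w\le C\int w. \tag{B.2}
$$

Polynomials $P,Q$ are always evaluated at $z=e^{i\omega}$.

### B.1 Lemma B.1 and its proof

Helson and Sarason [5] and Ibragimov [7] describe an individual mixing spectral density. We need a version with uniform constants.

**Lemma B.1.** *There is an integer $q\ge1$, depending only on $C_0$ and $\gamma$, such that every $w\in\mathcal M$ satisfies $w\asymp|P|^2$ for some polynomial $P$ of degree at most $q$.*

*Proof.* By (B.2), the set $\{w\in\mathcal M:\int w=1\}$ is compact in $C^\infty$.

No member $w$ has a zero of infinite order. Suppose it has one, say at $\omega=0$, and choose $n$ with $a_n\le1/2$. Let $\varphi_\delta$ be a rescaled smooth bump of integral one, supported in $[-\delta,\delta]$, and let $F_\delta$ have Fourier coefficients

$$
k(k-1)\cdots(k-n+1)\hat\varphi_\delta(k).
$$

This function is supported in $[-\delta,\delta]$ and is $O(\delta^{-n-1})$, so $\int|F_\delta|^2w\to0$. Its coefficients vanish for $0\le k<n$. By (B.1), its part $g_\delta$ with frequencies $\ge n$ satisfies $\int|g_\delta|^2w\le2\int|F_\delta|^2w$. However, $g_\delta\to n!z^n/(1-z)^{n+1}$ for $z\ne1$. Fatou's lemma gives $w=0$, a contradiction.

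Suppose now that the lemma fails. Take normalized $w_n$ for which it fails with degree bound $n$ and constant $n$. Along a subsequence, $w_n\to w$ in $C^\infty$, and $w$ has finitely many zeros, all of finite order. Choose smooth bumps $\beta_n$ with disjoint supports and $\beta_n(1/n)=1$. After thinning the subsequence,

$$
F(\omega,s)=w(\omega)+\sum_n\beta_n(s)\{w_n(\omega)-w(\omega)\}
$$

is smooth, with $F(\cdot,0)=w$ and $F(\cdot,1/n)=w_n$.

Let $\omega_0$ be a zero of $w$ of order $k$. By the Malgrange preparation theorem [6, Theorem 7.5.5], near $(\omega_0,0)$ the function $F$ is a nonvanishing smooth function times a real monic polynomial in $\omega$. This polynomial depends smoothly on $s$ and equals $(\omega-\omega_0)^k$ at $s=0$.

Since $w_n\ge0$, for large $n$ the polynomial at $s=1/n$ is $\prod_{l\le k/2}|\omega-\zeta_l|^2$, with $\zeta_l\to\omega_0$. Let $P_n$ be the product of the factors $z-e^{i\zeta_l}$ over all zeros of $w$. Then $w_n\asymp|P_n|^2$, with degree and constants independent of $n$. This contradicts the choice of $w_n$. □

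### B.2 Lemma B.2 and its proof

The Turán–Nazarov inequality [15] states that, for $\deg P\le q$, an arc $J$ and a measurable set $E\subset J$,

$$
\sup_J|P|\le(C|J|/|E|)^q\sup_E|P|. \tag{B.3}
$$

Together with Lemma B.1, it gives

$$
w^*(s)\ge cs^{2q}\int w\qquad(w\in\mathcal M). \tag{B.4}
$$

**Lemma B.2.** *Let $w,w_0\in\mathcal M$, with $w_0\not\equiv0$ and $h=w/w_0$ bounded. Then*

(i) $w_0^*(\min\{2s,1\})\le Cw_0^*(s)$;

(ii) $|\{h\ge ct\}|\ge\min\{4|\{h\ge t\}|,1/2\}$ *for all $t>0$;*

(iii) $\int h\le C\sup_{t>0}t\,|\{h>t\}|$.

*Proof.* We may take $w=|P|^2$ and $w_0=|Q|^2$. The level sets below then consist, up to finitely many points, of at most $2q$ arcs.

(i) The set $\{w_0\le w_0^*(s)\}$ contains an arc of measure at least $s/(2q)$. By (B.3), $w_0\le Cw_0^*(s)$ on an arc of measure $\min\{2s,1\}$.

(ii) Let $s=|\{h\ge t\}|>0$. Take an arc $I$ in this set with $|I|\ge s/(2q)$, and an arc $J\supset I$ of measure $\min\{8s,1\}$. By (B.3),

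$$
\sup_J|P|^2\ge t\sup_I|Q|^2\ge ct\sup_J|Q|^2.
$$

Again by (B.3), $|P|^2\ge c\sup_J|P|^2$ on at least half of $J$.

(iii) For each nonzero root $\zeta$ of $PQ$,

$$
|e^{i\omega}-\zeta|\asymp\max\{\operatorname{dist}(\omega,\arg\zeta),\,|1-|\zeta||\}.
$$

Cut the circle at these arguments and midway between neighboring ones. On each piece, let $x$ be the distance to the nearest argument. Each factor is comparable to $\max(x,b_\zeta)$ for some number $b_\zeta\ge0$. Cutting again at the $b_\zeta$ leaves boundedly many intervals $[x_0,x_1]$. On each, $h$ is comparable to a multiple of $x^{2n}$ with $n$ an integer and $|n|\le q$.

If $x_1\le2x_0$, then $h$ is comparable to a constant there. Otherwise, since $2n\ne-1$, a fixed fraction of its integral comes from $[x_0,2x_0]$ or $[x_1/2,x_1]$, where it is again comparable to a constant. In either case the integral is at most $C\sup_tt|\{h>t\}|$. □

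### B.3 Lemma B.3 and its proof

For $v\in\mathbb C^T$, put $\hat v=\sum_tv_tz^{t-1}$. Define the Toeplitz matrix $\Gamma_w$ by $v^*\Gamma_wv=\int w|\hat v|^2$. It is real when $w$ is even. Let $\phi_k(\cdot)$ denote the $k$th smallest eigenvalue.

**Lemma B.3.** (i) *For $w\in\mathcal M$ and $1\le k\le T$, we have $\phi_k(\Gamma_w)\asymp w^*(k/T)$.*

(ii) *Suppose $\mu\asymp|Q|^2\not\equiv0$ with $\deg Q\le2q$, and let $h\ge0$ be bounded. Then*

$$
cT\int h-C\sup h\ \le\ \operatorname{tr}(\Gamma_\mu^{-1}\Gamma_{h\mu})\ \le\ CT\int h.
$$

*Proof.* (i) Take $w=|P|^2$ and $n=T+q$. Averaging over any shifted grid of $n$ equally spaced points integrates both $|\hat v|^2$ and $w|\hat v|^2$ exactly. If $d_1\le\dots\le d_n$ are the values of $w$ on the grid, Cauchy interlacing gives $d_k\le\phi_k(\Gamma_w)\le d_{k+q}$.

Under a uniform shift, a set $E$ contains $n|E|$ grid points on average. Hence some shift has $d_k\ge w^*(k/(2n))$, and some shift has $d_{k+q}\le w^*((k+q)/n)$. Now apply Lemma B.2(i).

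(ii) By monotonicity we may take $\mu=|Q|^2$. The trace is that of multiplication by $h$ compressed to $\{Q\hat v:v\in\mathbb C^T\}$. This space has codimension $2q$ in the polynomials of degree less than $T+2q$. On the latter space, the trace is $(T+2q)\int h$. □

### B.4 Lemma B.4 and its proof

In Sections B.4 and B.5, assume $p\ge(1+\epsilon)T$. For fixed $L\ge1$, let $\Theta_L$ be the set of even measurable functions $\theta$ with $L^{-1}\le\theta\le L$ and $\int\theta\le1$. Consider

$$
G^{-1}=I_p+T\int\theta\,\frac W\psi,\qquad\psi=\operatorname{tr}(GW). \tag{B.5}
$$

Off the finite set where $W=0$, put

$$
V=G^{1/2}WG^{1/2}/\psi,\qquad\chi=\|V\|.
$$

Any solution satisfies

$$
\operatorname{tr}V=1,\qquad T\int\theta V=I_p-G,\qquad G\preceq I_p,\qquad\operatorname{tr}(I_p-G)=T\int\theta. \tag{B.6}
$$

We attach the subscript $\theta$ when needed, so that $\psi_1$ is the density in (2.2). Constants that depend on $L$ are marked.

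**Lemma B.4.** *For $\theta\in\Theta_L$, equation (B.5) has a unique real positive definite solution, which varies smoothly along line segments in $\Theta_L$. For all large $T$, uniformly over $\Theta_L$:*

(i) $\int\psi\asymp\sup\psi\asymp p$;

(ii) $T\int\theta\chi\le C$;

(iii) *there is a real $N_0\succeq0$ with $\operatorname{tr}N_0\le C$ and $\sup_\omega u'V(\omega)u\le u'N_0u$ for all $u\in\mathbb R^p$.*

*Proof.* Since $W(-\omega)=\overline{W(\omega)}$ and $\theta$ is even, the solutions are the critical points of

$$
\Psi(G)=\operatorname{tr}G-\log\det G+T\int\theta\log\operatorname{tr}(GW).
$$

By (B.4), $\int|\log(w/\int w)|\le C$ for nonzero $w\in\mathcal M$. Also $\operatorname{tr}(G\Sigma)\ge\|G\|/M$. Up to an additive term independent of $G$, therefore,

$$
\Psi(G)\ge\|G\|+\log(\|G\|\|G^{-1}\|)-\Big(p-T\int\theta\Big)\log\|G\|.
$$

As $p>T$, a minimizer exists.

For uniqueness we use geodesic convexity, as in [19]. Along $G^{1/2}e^{sH}G^{1/2}$, with $H\ne0$ symmetric, the first term of $\Psi$ has positive second derivative, the second is affine and the third is convex. The critical point is thus unique and nondegenerate. The implicit function theorem gives smoothness.

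(i) By (B.6), $\int\psi=\operatorname{tr}(G\Sigma)\ge(p-T)/M\ge cp$. By (B.5) and (B.2), $G^{-1}\succeq T\Sigma/(CL\int\psi)$. Use this bound along the first $K$ eigenvectors of $\Sigma$, and $G\preceq I_p$ along the others. This gives

$$
\int\psi\le\frac{CLK}T\int\psi+Mp.
$$

Since $K=o(T)$, (i) follows.

(ii) Let $\mathcal P$ be the space of polynomials $P$ of degree at most $q$ for which $|P|^2/\psi$ is bounded. Let $e_1,\dots,e_r$, with $r\le q+1$, be an orthonormal basis of $\mathcal P$ in $L^2(\theta/\psi)$.

For a unit vector $u\in\mathbb C^p$, Lemma B.1 gives $u^*Vu\asymp|P_u|^2/\psi$ with $P_u\in\mathcal P$. By (B.6), $\int\theta|P_u|^2/\psi\le C/T$. The Cauchy–Schwarz inequality then gives $T\chi\le C\sum_a|e_a|^2/\psi$. Integrate against $\theta$.

(iii) Choose $\omega_1,\dots,\omega_r$ at which $|\det\{e_a(\omega_b)/\sqrt{\psi(\omega_b)}\}|$ is at least half its supremum. By Cramer's rule, every $P\in\mathcal P$ satisfies

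$$
\sup|P|/\sqrt\psi\le2\sum_b|P(\omega_b)|/\sqrt{\psi(\omega_b)}.
$$

Hence $N_0=C\operatorname{Re}\sum_bV(\omega_b)$ has the required properties. □

Proposition 2.1 follows from Lemma B.4 with $\theta=1$ and Lemma B.2(i).

### B.5 Lemma B.5 and its proof

A spectral gap is known to control solutions of scaling problems [10]. Here mixing supplies the gap, and Lemma B.2(iii) turns it into a pointwise bound with no logarithmic loss.

**Lemma B.5.** *For all large $T$ and all $\theta\in\Theta_L$, both $\psi_\theta/\psi_1$ and $\chi_\theta/\chi_1$ lie in $[C_L^{-1},C_L]$.*

*Proof.* Fix $\theta$ and let $\nu$ be the measure with density $\theta$. Let $\mathcal R$ be the operator on $L^2(\nu)$ with bounded, symmetric, nonnegative kernel

$$
R(\omega,\omega')=T\operatorname{tr}\{V(\omega)V(\omega')\}.
$$

Each $R(\omega_0,\cdot)$ has the form $w/\psi$ with $w\in\mathcal M$. So does $\mathcal Rf$ for every bounded $f\ge0$. By (B.6),

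$$
\kappa:=1-\mathcal R1=\operatorname{tr}(G^2W)/\psi\ge0.
$$

Here $\int\operatorname{tr}(G^2W)\ge(p-T)^2/(Mp)\ge cp$ and $\psi\le Cp$. Thus (B.4) gives $\int_E\kappa\ge c$ whenever $|E|\ge1/4$.

Define $\mathcal E(f,g)=\int g\,(I-\mathcal R)f\,d\nu$. Equivalently,

$$
\mathcal E(f,g)=\frac12\iint R(\omega,\omega')\{f(\omega)-f(\omega')\}\{g(\omega)-g(\omega')\}\,d\nu\,d\nu+\int\kappa fg\,d\nu.
$$

We first show that $\mathcal E(1_E,1_E)\ge c_L\nu(E)$ for every measurable $E$. With $h=\mathcal R1_E\le1$,

$$
\mathcal E(1_E,1_E)=\int_E(1-h)\,d\nu=\int_E\kappa\,d\nu+\int_{E^c}h\,d\nu.
$$

There are three cases.

- If $|E|\ge1/4$, the term involving $\kappa$ suffices.
- If $|\{h\ge1/2\}|\le|E|/2$, then $\int_E(1-h)\ge|E|/4$.
- Otherwise, Lemma B.2(ii) gives $|\{h\ge c\}|\ge2|E|$, so $\int_{E^c}h\ge c|E|$.

Next we use Cheeger's argument [12]. For $f\ge0$, integrate the preceding bound over the level sets of $f^2$ and apply the Cauchy–Schwarz inequality:

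$$
\begin{aligned}
c_L\int f^2d\nu&\le\frac12\iint R(\omega,\omega')|f^2(\omega)-f^2(\omega')|\,d\nu\,d\nu+\int\kappa f^2d\nu\\
&\le\Big\{2\,\mathcal E(f,f)\int f^2d\nu\Big\}^{1/2}.
\end{aligned}
$$

Consequently

$$
\mathcal E(f,f)\ge c_L\int f^2d\nu, \tag{B.7}
$$

and $\|\mathcal R\|<1$ because the kernel is symmetric and nonnegative.

Now fix $\omega_0$ and set $g=(I-\mathcal R)^{-1}R(\omega_0,\cdot)\ge0$. Since $g=R(\omega_0,\cdot)+\mathcal Rg$, this function is bounded and has the form $w/\psi$ with $w\in\mathcal M$. For $t>0$, let $f=\min\{(g-t)_+,t\}$. This is a nondecreasing 1-Lipschitz function of $g$ that vanishes at zero, so $\mathcal E(f,f)\le\mathcal E(g,f)$. By (B.7),

$$
c_Lt^2\nu(g>2t)\le\mathcal E(g,f)=\int fR(\omega_0,\cdot)\,d\nu\le t.
$$

Lemma B.2(iii) now yields $\int g\,d\nu\le C_L$. As $\omega_0$ was arbitrary, $(I-\mathcal R)^{-1}\mathcal R$ has norm at most $C_L$ on bounded functions.

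Finally, differentiate (B.5) along $\theta_s=1+s(\theta-1)\in\Theta_L$. This gives

$$
\partial_s\log\psi=\mathcal R(\partial_s\log\psi-\partial_s\log\theta_s),
$$

where $\mathcal R$ is formed at $\theta_s$. Hence $|\partial_s\log\psi|\le C_L$, which proves the first claim. By (B.5), $C_L^{-1}G_1\preceq G_\theta\preceq C_LG_1$. The second claim follows because $\chi=\|W^{1/2}GW^{1/2}\|/\psi$. □

### B.6 Lemmas B.6 and B.7 and their proofs

For a bounded set $S$ and a matrix $N\succeq0$, write $\ell(S,N)=\mathbb E\sup_{v\in S}g'N^{1/2}v$, where $g$ is standard Gaussian. This quantity is subadditive in $N$. If $v'\Gamma v\le1$ on $S$ for some $\Gamma\succ0$, then $\ell(S,N)^2\le\operatorname{tr}(\Gamma^{-1}N)$.

**Lemma B.6.** *Let $\xi_v$ be centered jointly Gaussian vectors depending linearly on $v$, with $\|\operatorname{cov}\xi_v\|\le v'Nv$. Let $S=-S$ be bounded, with $\mathbb E|\xi_v|^2\le\sigma^2$ on $S$. Then*

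$$
\mathbb E\sup_{v\in S}\big||\xi_v|^2-\mathbb E|\xi_v|^2\big|\le C\{\sigma\ell(S,N)+\ell(S,N)^2\}.
$$

*Proof.* Write $\xi_v=A_vg$ with $A_v$ linear in $v$. Theorem 3.1 of Krahmer, Mendelson and Rauhut [9] bounds the left side by

$$
C(\gamma_2+d_{\rm op})(\gamma_2+d_F).
$$

Here $d_F$ and $d_{\rm op}$ are the Frobenius and spectral norm radii of $\{A_v:v\in S\}$, and $\gamma_2$ is its Talagrand functional in the spectral norm. We have $d_F\le\sigma$ and $\|A_v-A_u\|\le|N^{1/2}(v-u)|$. The majorizing measure theorem and the symmetry of $S$ give $\gamma_2+d_{\rm op}\le C\ell(S,N)$. □

Write $\Sigma=U\Lambda U'$ with decreasing eigenvalues. Put $Z=\Lambda^{-1/2}U'X$, and let $Z_n$ consist of its first $n$ rows.

**Lemma B.7.** *Let $n\le\min\{p,(1-\epsilon)T\}$. With probability tending to one, $\|Z\|^2\le C(p+T)$ and $cTI_n\preceq Z_nZ_n'\preceq CTI_n$.*

*Proof.* For a unit vector $u$, we have $Z'u\sim N(0,\Gamma_w)$ with $w\in\mathcal M$ and $\int w=1$. By (B.2), $u'Zv$ has variance at most $C$ for unit $v$. Gaussian tail bounds on $1/4$-nets give both upper bounds.

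By Lemma B.3(i) and (B.4), at least $(1-\epsilon/2)T$ eigenvalues of $\Gamma_w$ exceed $c$. Thus, for small $t$ and unit $u$,

$$
\mathbb P(|Z_n'u|\le t\sqrt T)\le(Ct)^{(1-\epsilon/2)T}.
$$

A $ct$-net of the unit sphere in $\mathbb R^n$ has at most $(C/t)^{(1-\epsilon)T}$ points. For small fixed $t$, a union bound and the upper bound on $\|Z_n\|$ complete the proof. □

Since $X'X=Z'\Lambda Z$, the min–max principle gives, for $j\le K+1$,

$$
\lambda_j\phi_1(Z_{K+1}Z_{K+1}')\le T\hat\lambda_j\le\lambda_j\|Z_{K+1}\|^2+M\|Z\|^2.
$$

Hence, with probability tending to one,

$$
c\lambda_j\le\hat\lambda_j\le C(\lambda_j+p/T)\qquad(j\le K+1). \tag{B.8}
$$

### B.7 Proof of Theorem 2.1

Fix $\delta>0$. We prove matching bounds on $\phi_k(X'X)=T\hat\lambda_{T-k+1}$, with constants depending on $\delta$.

**Lower bound.** Let $L\ge8/\epsilon$. By Lemma B.4(ii), the symmetric set $E=\{T\chi_1>D_0\}$ has measure at most $\epsilon/(8L)$ for a suitable $D_0=D_0(L)$. Put $\theta=L$ on $E$ and $\theta=\epsilon/8$ elsewhere. Then $\theta\in\Theta_L$ and $\int\theta\le\epsilon/4$.

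In this part, $G,\psi,V,\chi$ correspond to $\theta$. Lemmas B.4(ii) and B.5 give, for some $D=D(L)$,

$$
T\int\chi\le C,\qquad T\int_E\chi\le C/L,\qquad T\chi\le D\ \text{ off }E. \tag{B.9}
$$

Let $\xi_v=G^{1/2}Xv$ and $S=\{v\in\mathbb R^T:v'\Gamma_\psi v=1\}$. Since $\operatorname{cov}\xi_v=\int|\hat v|^2\psi V$, we have $\mathbb E|\xi_v|^2=1$ on $S$ and $\|\operatorname{cov}\xi_v\|\le v'\Gamma_{\chi\psi}v$. Lemmas B.3(ii) and B.6, together with (B.9), show that with probability at least $1-\delta$,

$$
\sup_S|\xi_v|\le C_\delta. \tag{B.10}
$$

We split $S$ by a frequency-domain version of the compressible and incompressible decomposition of [16]. Let $\mathcal B$ be the compact set of even nonnegative trigonometric polynomials of degree at most $q$ and integral one. For $\eta>0$, put

$$
S_\eta=\Big\{v\in S:\int b\psi|\hat v|^2\le\eta\text{ for some }b\in\mathcal B\Big\}.
$$

Consider $S_\eta$ first. By (B.9), $\Gamma_{\chi\psi}\preceq N_1+N_2$, where $N_1=\Gamma_{1_E\chi\psi}$ and $N_2=(D/T)\Gamma_\psi$. Lemma B.3(ii) gives $\ell(S_\eta,N_1)\le CL^{-1/2}$.

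Let $\mathcal B_\eta$ be a finite $\eta$-net of $\mathcal B$ in the supremum norm, chosen independently of $T$. The set $S_\eta$ is covered by the ellipsoids

$$
v'\Gamma_{(1+b/\eta)\psi}v\le3,\qquad b\in\mathcal B_\eta.
$$

Lemma B.3(ii) applies to $(1+b/\eta)\psi$ by the Fejér–Riesz theorem. On each ellipsoid, the supremum of $g'N_2^{1/2}v$ therefore has mean at most $\{CD\int\eta/(\eta+b)\}^{1/2}$. It is also $(3D/T)^{1/2}$-Lipschitz in $g$. Gaussian concentration yields

$$
\ell(S_\eta,N_1+N_2)\le\frac C{\sqrt L}+C\Big(D\sup_{b\in\mathcal B}\int\frac\eta{\eta+b}\Big)^{1/2}+C\Big(\frac{D\log\#\mathcal B_\eta}T\Big)^{1/2}.
$$

By (B.3), the supremum tends to zero with $\eta$. Choose $L$ large, then $\eta$ small, then $T$ large. Lemma B.6 gives $\inf_{S_\eta}|\xi_v|^2\ge1/2$ with probability at least $1-\delta$.

Now take $v\in S\setminus S_\eta$. For a real unit vector $u$, the function $u'Wu\in\mathcal M$ is even and has integral at least $1/M$. By Lemma B.1 and symmetrization, $u'Wu\ge cb$ for some $b\in\mathcal B$. Since $\psi\le Cp$,

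$$
\operatorname{var}(u'Xv)\ge c\int b|\hat v|^2\ge c\eta/p.
$$

It follows that $\operatorname{cov}\xi_v\succeq c\eta G/p$.

By (B.6), at most $\epsilon T/2$ eigenvalues of $G$ are below $1/2$. The number $n$ of remaining eigenvalues is thus at least $\max\{(1+\epsilon/2)T,p/2\}$. Project $\xi_v$ onto their eigenspace and bound its density. For small $t$ this gives

$$
\mathbb P(|\xi_v|\le t)\le\big(Ct\sqrt{p/(\eta n)}\big)^n\le(Ct/\sqrt\eta)^{(1+\epsilon/2)T}.
$$

In the norm defined by $\Gamma_\psi$, the set $S\setminus S_\eta$ contains a $t/(2C_\delta)$-net of size at most $(1+4C_\delta/t)^T$. For small fixed $t$, all its points satisfy $|\xi_v|>t$ with probability tending to one. On the event (B.10), this implies $|\xi_v|\ge t/2$ throughout $S\setminus S_\eta$.

Combining the two parts with Lemma B.5, we obtain, with probability at least $1-2\delta-o(1)$,

$$
X'X\succeq X'GX\succeq c_\delta\Gamma_{\psi_1}.
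$$

By Lemma B.3(i),

$$
\phi_k(X'X)\ge c_\delta\psi_1^*(k/T)\qquad(1\le k\le T). \tag{B.11}
$$

**Upper bound.** Choose a new large $L$, and let $G,\psi,V$ correspond to $\theta\equiv1/L$. Put

$$
\Gamma=\Gamma_\psi,\qquad A=L^{-1/2}G^{1/2}X\Gamma^{-1/2}.
$$

For a unit vector $u$, the covariance of $A'u$ is $L^{-1}\Gamma^{-1/2}\Gamma_{\psi\,u'Vu}\Gamma^{-1/2}$. Lemma B.3(ii) and (B.6) give

$$
c(1-u'Gu)-C/L\le\mathbb E|A'u|^2\le C.
$$

Thus $G+\mathbb EAA'\succeq2c_1I_p$ for large $L$, with $c_1>0$ independent of $L$.

By Lemma B.4(iii), $\|\operatorname{cov}(A'u)\|\le u'N_0u/L$. Lemma B.6 on the unit sphere then gives $\mathbb E\|AA'-\mathbb EAA'\|\le CL^{-1/2}$. With probability at least $1-CL^{-1/2}$, we therefore have $G+AA'\succeq c_1I_p$. On this event the Woodbury identity gives

$$
\begin{aligned}
L\,\Gamma^{1/2}(X'X+L\Gamma)^{-1}\Gamma^{1/2}&=I_T-A'(G+AA')^{-1}A\\
&\succeq I_T-A'A/c_1.
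\end{aligned}\tag{B.12}
$$

Next, $\mathbb EA'A=I_T/L$. For a real matrix $B=(b_1,\dots,b_T)$, the bound $V\preceq I_p$ gives

$$
\operatorname{var}\operatorname{tr}(B'G^{1/2}X)\le\int\psi\Big|\sum_tb_te^{-it\omega}\Big|^2=\operatorname{tr}(B\Gamma B').
$$

Hence $\operatorname{cov}(\operatorname{vec}A)\preceq I/L$.

Let $\Pi_n$ project onto $n$ eigenvectors of $\Gamma$ with the smallest eigenvalues, chosen to be nested in $n$. Then $\|A\Pi_n\|_F^2$ has mean $n/L$ and variance at most $2n/L^2$. Apply Chebyshev's inequality at level $c_1n/8$, for $n=T$ and for all powers of two below $T$. With probability at least $1-C/L^2$, we obtain

$$
\|A\Pi_n\|_F^2\le c_1n/4\qquad(1\le n\le T).
$$

Let $k\le T/2$. The compression of $A'A/c_1$ to the range of $\Pi_{2k}$ has trace at most $k/2$. That range therefore contains a $k$-dimensional subspace on which $|Au|^2\le c_1|u|^2/2$. For $u$ in this subspace and $v=\Gamma^{1/2}u$, (B.12) gives

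$$
v'(X'X+L\Gamma)^{-1}v\ge\frac{|u|^2}{2L}\ge\frac{|v|^2}{2L\phi_{2k}(\Gamma)}.
$$

Take $L$ large enough that the two exceptional events have total probability at most $\delta$. The min–max principle and Lemmas B.3(i), B.5 and B.2(i) give

$$
\phi_k(X'X)\le2L\phi_{2k}(\Gamma)\le C_\delta\psi_1^*(k/T)\qquad(k\le T/2).
$$

For $T/2<k\le T-K$, (B.8) and Proposition 2.1 give

$$
\phi_k(X'X)\le T\hat\lambda_{K+1}\le Cp\le C\psi_1^*(k/T).
$$

These bounds and (B.11) hold together with probability at least $1-3\delta-o(1)$. As $\delta$ is arbitrary, the theorem follows. □

### B.8 Proof of Theorem 2.2

If $p\le(1-\epsilon)T$, Lemma B.7 with $n=p$ gives $c\Sigma\preceq T^{-1}XX'\preceq C\Sigma$ with probability tending to one. Then $\hat\lambda_j\asymp\lambda_j\asymp\lambda_j+p/T$ for every $j$, which proves (2.3).

Suppose $p\ge(1+\epsilon)T$. Theorem 2.1 and Proposition 2.1 give $(p/T)/\hat\lambda_{K+1}=O_p(1)$. Together with (B.8), this yields

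$$
\max_{j\le K+1}\big|\log\{\hat\lambda_j/(\lambda_j+p/T)\}\big|=O_p(1),
$$

which proves (2.3) for $j\le K$. For $j>K$ we have $1\le\rho_j\le M^2$, and the same two results give

$$
1\le\max_{K<j<T}\frac{\hat\lambda_j}{\hat\lambda_{j+1}}\le O_p(1)\max_{1\le k<T}\frac{\psi_1^*((k+1)/T)}{\psi_1^*(k/T)}=O_p(1).
$$

This completes the proof of (2.3). The assertions about $\widehat K$ follow from (2.3) and the bound $\rho_j\le M^2$ for $j>K$. □
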